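# The polynomial-time limit of switched system identification via sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A submodel of a switched linear system can be identified as the parameter vector with the sparsest vector of fitting errors. For noise-free data whose $n$-dimensional regressors are in general position, this vector is unique even when the other submodels produce almost half of a long record. A suitably weighted $\ell_1$ relaxation finds it when their share is below $1/(8n)$. We prove that no efficient method improves the exponent in the latter bound. Unless NP = RP, there is no $\varepsilon>0$ for which a polynomial-time algorithm tolerates a share $n^{-1+\varepsilon}$, even with only two submodels. The statement concerns the worst case over rational, unstructured regressors. The proof rests on a local-to-global theorem for sparse signed tables. It also shows, by a deterministic reduction, that the size of the sparsest solution of a real linear system in $N$ unknowns and the spark of a matrix with $N$ columns are NP-hard to approximate within $N^{1-\varepsilon}$.

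*Key words:* switched linear systems; system identification; sparse optimization; computational complexity.

## 1 Introduction

We study noise-free switched linear systems
$$y(t)=\theta_{\lambda_t}^\top x(t),\qquad t=1,\dots,N. \tag{1}$$
The regressor $x(t)\in\mathbb R^n$ and the output $y(t)\in\mathbb R$ are observed. The mode $\lambda_t\in\{1,\dots,s\}$ and the parameter vectors $\theta_1,\dots,\theta_s$ are unknown. No structure is imposed on the regressors. This is the situation of a switched ARX model with $n$ inputs and orders $n_a=0$, $n_b=1$.

### 1.1 The switched system identification problem

Put $X=[x(1)\ \cdots\ x(N)]$, $\mathbf y=[y(1)\ \cdots\ y(N)]^\top$ and $\phi(\theta)=\mathbf y-X^\top\theta$. Bako [5] proposed to extract one submodel at a time by solving
$$\min_\theta\|\phi(\theta)\|_0, \tag{2}$$
where $\|\cdot\|_0$ counts nonzero entries. He measured the richness of the data by a genericity index $\nu_n(X)$. Its best possible value, $n$, means that any $n$ regressors are linearly independent. By [5, Theorem 8], a vector satisfying
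$$\|\phi(\theta)\|_0\le\frac{N-\nu_n(X)}2 \tag{3}$$
is the unique solution of (2).

In the simulations of [5], the $\ell_1$ relaxation of (2) succeeded up to the bound (3). The guarantees proved there require a much stronger coherence condition. This leaves a basic question: when the genericity index is optimal, how much of the range (3) can be reached in polynomial time, by any method?

### 1.2 Prior work

Sparse approximation and switched regression are NP-hard [17,18]. Problem (2) is NP-hard to approximate within any constant. It is also hard within $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms [2,3]. Guruswami and Raghavendra [14] proved hardness when all but a small constant fraction of the equations can be satisfied. Their equations have three unknowns each, so the regressors are far from general position. For the sparsest nonzero vector in a real subspace, Bhattiprolu et al. [7] proved NP-hardness within every constant under randomized reductions.

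Related results concern codes and lattices. Dinur et al. [11] obtained the factor $N^{c/\log\log N}$ for the closest vector problem. Polynomial factors for that problem and for binary decoding were announced in [19], using identities in characteristic two. The decoding instances of [12,24] lie beyond half the minimum distance, whereas (3) lies within it.

On the algorithmic side, Hardt and Moitra [16] recover a hyperplane from data in general position when the share of outliers is of order $1/n$. Their accompanying lower bound assumes the Small Set Expansion hypothesis and concerns subspaces of small relative dimension. The algebraic method [23] needs a rank condition on monomials of the data, which general position does not imply.

### 1.3 Contributions of this paper

We determine the exponent of the worst-case threshold. Suppose that $\nu_n(X)=n$ and that one submodel generates all but a share $\beta$ of the data.

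- If $\beta<1/(8n)$, one weighted $\ell_1$ program recovers that submodel (Proposition 6). This follows from known ideas.
- For $\beta=n^{-1+\varepsilon}$, no polynomial-time algorithm always recovers it, unless NP = RP (Theorem 16). This holds for linear and for polynomial record lengths. Two submodels suffice when $N\le n^{2-\varepsilon}$.

Thus the weighted relaxation is optimal in the worst case, up to a factor $n^\varepsilon$. The core of the proof is a deterministic polynomial-time reduction that separates sparsity $n^\delta$ from sparsity $n^{1-\delta}$ in a real linear system with $n$ unknowns (Theorem 14).

Several ideas are borrowed. Signed tables of local assignments come from [11], and recursive composition from [4]. Recovery of sparse vectors through expanders is standard [6], and we use the expanders of [15]. Reaching the exponent $1-\varepsilon$ by a product construction is in the spirit of [25]. The new steps are the gluing argument of Lemma 9 and the truncated product of Section 3.4. The PCP theorem is not used.

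### 1.4 Outline of this paper

Section 2 introduces the tools. Section 3 proves both sides of the threshold. Section 4 gives consequences for related problems, and Section 5 concludes.

## 2 Mathematical preliminaries

All algorithms receive rational data written in binary. Logarithms are to base two.

**Definition 1 ([5])** The *genericity index* $\nu_n(X)$ is the least $j$ such that any $j$ columns of $X$ span $\mathbb R^n$. The *spark* of a matrix is the least value of $\|z\|_0$ over the nonzero vectors of its kernel. Either is $+\infty$ if no such number exists.

Below, $W,U,V,H,T$ denote finite-dimensional vector spaces over $\mathbb F_2$. Elements of $W$ play the role of linear forms in Boolean variables, and elements of the dual $W^*$ play the role of assignments. For a subspace $U\subseteq W$, we write $a|_U$ for the restriction of $a\in W^*$, and $S|_U=\{a|_U:a\in S\}$.

**Definition 2** A *table* on $W$ is a function $f:W^*\to\mathbb R$. Its *marginal* on $U\subseteq W$ is the table
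$$f|_U(c)=\sum_{a:\ a|_U=c}f(a).$$
Two tables *agree on* $U$ if their marginals on $U$ coincide. A family $(f_U)_{U\in\mathcal U}$ of tables on subspaces of $W$ is *consistent* if $f_U$ and $f_{U'}$ always agree on $U\cap U'$.

Taking a marginal cannot increase $\|f\|_0$. It can decrease it sharply, since entries may cancel. The next notion controls this effect.

**Definition 3** A nonempty list $\mathcal H$ of subspaces of $W$ is a *$(k,\eta)$-sketch* of $W$ if
$$\operatorname*{avg}_{H\in\mathcal H}\ \big|S|_H\big|\ \ge\ (1-\eta)|S|\qquad\text{for all }S\subseteq W^*\text{ with }|S|\le2^k.$$
A *$k$-sketch* is a $(k,1/4)$-sketch.

**Lemma 4** *Let $\mathcal H$ be a $(k,\eta)$-sketch of $W$.*

*(a) If $\pi:W\to W'$ is linear and onto, then $(\pi H)_{H\in\mathcal H}$ is a $(k,\eta)$-sketch of $W'$.*

*(b) For any space $B$, the list $(H\otimes B)_{H\in\mathcal H}$ is a $(k,\eta\dim B)$-sketch of $W\otimes B$.*

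*(c) Let $\eta\le1/4$. Let $f$ be a table on $W\oplus W'$ with $\|f(\cdot,a')\|_0\le2^k$ for every $a'\in W'^*$. Then*
$$\operatorname*{avg}_{H\in\mathcal H}\ \|f|_{H\oplus W'}\|_0\ge\tfrac12\|f\|_0.$$
*In particular, $f=0$ if all these marginals vanish.*

**PROOF.** (a) The map $a\mapsto a\circ\pi$ is injective, and two points agree on $\pi H$ exactly when their images agree on $H$.

(b) A point of $(W\otimes B)^*$ is a tuple of $\dim B$ points of $W^*$. Draw such a tuple uniformly from $S$, and let $p$ be the law of one component. Guess that component from its restriction to $H$ by taking the most probable preimage. The guess is correct with probability
$$\sum_{c\in H^*}\ \max_{a|_H=c}p(a)=\int_0^1\big|\{a:p(a)>u\}|_H\big|\,du.$$
The average over $H$ is at least $1-\eta$. Hence the whole tuple is recovered with average probability at least $1-\eta\dim B$. For each $H$, this probability is at most $\big|S|_{H\otimes B}\big|/|S|$.

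(c) Fix $a'$ and let $S$ be the support of $f(\cdot,a')$. At least $2\big|S|_H\big|-|S|$ points of $S$ share their restriction with no other point of $S$. Each gives a nonzero entry of the marginal. Their average number is at least $|S|/2$. Now sum over $a'$. ∎

**Lemma 5** *Let $d,k,\rho$ be positive integers and $0<\eta\le1/4$. A space of dimension $d$ has a $(k,\eta)$-sketch with $q\le(2dk/\eta)^{\rho+1}$ members, each of dimension at most $(1+1/\rho)k+\log q$. It can be computed deterministically in time polynomial in $q$.*

**PROOF.** We use [15, Theorem 3.3]. Let $E\in\mathbb F_q[Y]$ be irreducible of degree $d$. For a polynomial $g$ of degree less than $d$ and $u\in\mathbb F_q$, put
$$\Gamma_u(g)=\big((g^{h^i}\bmod E)(u)\big)_{0\le i<l}.$$
That theorem states that every set $S$ of at most $h^l$ such polynomials satisfies
$$\sum_{u}|\Gamma_u(S)|\ge\big(q-(d-1)(h-1)l\big)|S|.$$

Let $\gamma$ be the least power of two with $\gamma\ge dk/\eta$. Take $h=\gamma^\rho$, $q=\gamma^{\rho+1}$ and $l=\lceil k/\log h\rceil\le k$. The right-hand side is then at least $(1-\eta)q|S|$. Since $h$ and $q$ are powers of two, $\Gamma_u$ is $\mathbb F_2$-linear, as noted in [8].

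Embed the dual of the given space linearly in the space of polynomials. Let $H_u$ be spanned by the $l\log q\le(1+1/\rho)k+\log q$ binary coordinates of $\Gamma_u$. These spaces form the sketch. The field and $E$ can be constructed deterministically [21]. ∎

For the zero space we take the sketch consisting of that space. We also need two classical results.

- **Rado [20].** Subspaces $S_1,\dots,S_j$ contain linearly independent vectors $v_i\in S_i$ if $\dim\sum_{i\in J}S_i\ge|J|$ for every $J$.
- **Valiant–Vazirani [22].** If a randomized polynomial-time algorithm distinguishes, with bounded error, unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment, then NP = RP.

## 3 The limit of polynomial-time identification

### 3.1 What the convex relaxation achieves

The following statement uses Forster's normalization [13], which was combined with $\ell_1$ regression in [9].

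**Proposition 6** *If $\nu_n(X)=n$, positive weights $w_t$ can be computed from $X$ in polynomial time with the following property. Any $\theta^*$ with $\|\phi(\theta^*)\|_0<N/(8n)$ is the unique minimizer of $\sum_tw_t|\phi_t(\theta)|$.*

**PROOF.** No $j$-dimensional subspace contains more than $jN/n$ regressors. Under this condition one can compute in polynomial time an invertible $A$ such that the unit vectors $v_t=Ax(t)/\|Ax(t)\|_2$ satisfy $\sum_tv_tv_t^\top\succeq\frac N{2n}I$ [10,16]. Choose rational weights with $\frac12\le w_t\|Ax(t)\|_2\le1$.

Let $\theta=\theta^*+A^\top h$ with $h\ne0$, and put $c_t=w_t|x(t)^\top A^\top h|$. Then
$$\frac{(v_t^\top h)^2}{2\|h\|_2}\le c_t\le\|h\|_2.$$
Passing from $\theta^*$ to $\theta$ therefore raises the cost by at least
$$\sum_tc_t-2\sum_{\phi_t(\theta^*)\ne0}c_t\ \ge\ \Big(\frac N{4n}-2\|\phi(\theta^*)\|_0\Big)\|h\|_2>0.\qquad∎$$

### 3.2 Gluing sparse tables

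We now turn to the lower bound. The first aim is a short list of small subspaces on which consistent sparse tables must come from one global table.

**Lemma 7** *For $i=1,2$, let $\mathcal H_i$ be a list of subspaces of $W_i$ that contains a $k$-sketch of $W_i$. Suppose we are given tables $f_{H_2}$ on $W_1\oplus H_2$ and $g_{H_1}$ on $H_1\oplus W_2$, for $H_i\in\mathcal H_i$. Assume that $f_{H_2}$ and $g_{H_1}$ always agree on $H_1\oplus H_2$, and that*
$$\sum_{H_2}\|f_{H_2}\|_0\le2^k,\qquad\sum_{H_1}\|g_{H_1}\|_0\le2^k.$$
*Then all these tables are marginals of one table $f$ on $W_1\oplus W_2$, with $\|f\|_0\le2\max_{H_1}\|g_{H_1}\|_0$.*

**PROOF.** Let $S_1\subseteq W_1^*$ collect the first components of the support points of the $f_{H_2}$. Let $S_2\subseteq W_2^*$ collect the second components of the support points of the $g_{H_1}$. Both sets have at most $2^k$ elements.

Let $\Psi$ map a table supported in $S_2$ to the list of its marginals on $\mathcal H_2$. By Lemma 4(c), $\Psi$ is injective. Choose a linear left inverse $\Psi^-$ and define
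$$f(a,\cdot)=\Psi^-\big((f_{H_2}(a,\cdot))_{H_2\in\mathcal H_2}\big),\qquad a\in W_1^*.$$
This table is supported in $S_1\times S_2$.

Sum the definition over all $a$ with $a|_{H_1}=c$. By the agreement hypothesis, the argument of $\Psi^-$ sums to $\Psi(g_{H_1}(c,\cdot))$. Hence $f|_{H_1\oplus W_2}=g_{H_1}$, and Lemma 4(c) gives the bound on $\|f\|_0$.

Finally, $f|_{W_1\oplus H_2}-f_{H_2}$ is supported in $S_1\times H_2^*$ and has zero marginal on every $H_1\oplus H_2$. It vanishes by Lemma 4(c). ∎

**Definition 8** A family $\mathcal U$ of subspaces of $W$ is *$K$-rigid* if every consistent family $(f_U)_{U\in\mathcal U}$ with all $\|f_U\|_0\le K$ consists of the marginals of a table $f$ on $W$ with $\|f\|_0\le2K$.

Fix a constant $C$, an integer $m$ that is large in terms of $C$, and an integer $\kappa$ with $5\log m\le\kappa\le C\log m$. Put
$$K=2^\kappa,\qquad k=2\kappa,\qquad b=6\kappa,\qquad R(d)=(8d^2k)^2.$$
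For large $m$ we have $8R(m)\le K$. Consequently
$$4K\,(R(d)+1)\le2^k\qquad(1\le d\le m). \tag{4}$$
For each space $W$ of dimension $d\le m$ that occurs below, we fix one $(k,1/(4d))$-sketch $\mathcal H(W)$, using Lemma 5 with $\rho=1$. It has at most $R(d)$ members, of dimension at most $5\kappa$.

**Lemma 9** *Let $\dim W=d$ with $6b<d\le m$, and let $L\subseteq W$ have dimension at most $b$. One can construct a $2K$-rigid family $\mathcal V$ that contains $\mathcal L=\mathcal H(W)\cup\{L\}$ and has at most $R(d)^3$ members, each of dimension at most*
$$d'=\min\big\{\lceil d/2\rceil+b,\ (b+1)(\lceil\sqrt d\,\rceil+1)\big\}.$$

**PROOF.** We give one construction for each bound. In every use of Lemmas 4(c) and 7, the size hypotheses follow from (4).

*First construction.* Split $W=W_1\oplus W_2$ into nearly equal parts. Let $H_i$ denote the projection of $H$ onto $W_i$. Take $\mathcal L$ together with the spaces $W_1\oplus H_2$ and $H_1\oplus W_2$ for $H\in\mathcal L$. Rigidity follows from Lemmas 4(a) and 7, since $H\subseteq H_1\oplus W_2$.

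*Second construction.* The idea is to view an assignment as a square matrix and to read its rows one by one. The unread rows are compressed alternately from the left and from the right.

Let $\tau=\lceil\sqrt d\,\rceil$, let $I=\mathbb F_2^\tau$ have standard basis $(e_p)$, and let $\mathcal A=\mathcal H(I)$. Write $W=W_1\oplus\dots\oplus W_\tau$ with linear surjections $\psi_p:I\to W_p$. For subspaces $A,B\subseteq I$, let $[A,B]_p$ be the image of $A\otimes B$ under the linear map
$$a\otimes v\longmapsto\sum_{j\ge p}a_j\psi_j(v).$$
By Lemma 4(a,b), the following hold for any subspaces $A',B'\subseteq I$:

- $([A,B']_p)_{A\in\mathcal A}$ is a $k$-sketch of $[I,B']_p$;
- $([A',B]_p)_{B\in\mathcal A}$ is a $k$-sketch of $[A',I]_p$.

Put $W_{<p}=\bigoplus_{j<p}W_j$, and let $H_{<p}$ be the projection of $H$ onto this space. The list $(H_{<p})_{H\in\mathcal L}$ contains a $k$-sketch of $W_{<p}$. Write $A_p=A+\langle e_p\rangle$, so that $[A_p,I]_p=W_p\oplus[A,I]_{p+1}$.

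The family $\mathcal V$ consists of $\mathcal L$ and the spaces
$$U(p,H,A)=H_{<p}\oplus[A_p,I]_p,\qquad V(p,H,B)=H_{<p}\oplus[I,B]_p,$$
for $1\le p\le\tau$, $H\in\mathcal L$ and $A,B\in\mathcal A$. It has at most $(2\tau R(d)+1)(R(d)+1)\le R(d)^3$ members, of dimension at most $b+(b+1)\tau$. For $p\ge2$,
$$H_{<p}\oplus[A,I]_p\ \subseteq\ U(p-1,H,A)\cap U(p,H,A). \tag{5}$$

Let consistent tables with at most $2K$ nonzero entries be given on $\mathcal V$. We construct, by induction on $p$, tables $F_{p,A}$ on
$$\Omega(p,A)=W_{<p}\oplus[A_p,I]_p.$$
Each will have at most $4K$ nonzero entries, and its marginals on the spaces $U(p,H,A)$ will be the given tables. For $p=1$ we take the given table. Let $p\ge2$, and note that $\Omega(p-1,A)=W_{<p}\oplus[A,I]_p$.

(i) Fix $B\in\mathcal A$. Apply Lemma 7 to $W_{<p}\oplus[I,B]_p$, with the lists $(H_{<p})_H$ and $([A,B]_p)_A$. As tables $f$, use the marginals of the $F_{p-1,A}$. As tables $g$, use the given tables on the $V(p,H,B)$. They agree on $H_{<p}\oplus[A,B]_p$ by (5) and consistency. We obtain a table $G_B$ with at most $4K$ nonzero entries.

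(ii) Fix $A\in\mathcal A$. Apply Lemma 7 to $\Omega(p,A)$, with the lists $(H_{<p})_H$ and $([A_p,B]_p)_B$. As tables $f$, use the marginals of the $G_B$. As tables $g$, use the given tables on the $U(p,H,A)$. They agree on $H_{<p}\oplus[A_p,B]_p$, which lies in $V(p,H,B)\cap U(p,H,A)$. We obtain $F_{p,A}$.

The bound $4K$ does not grow with $p$, because the bound in Lemma 7 involves only the tables $g$.

It remains to show that one table accounts for all the given ones. By (5), $F_{p,A}$ and $F_{p-1,A}$ agree on $H_{<p}\oplus[A,I]_p$ for every $H$. Lemma 4(c) then shows that $F_{p-1,A}$ is a marginal of $F_{p,A}$.

Moreover $\Omega(\tau,A)=W$ and $H\subseteq U(\tau,H,A)$. Thus all the $F_{\tau,A}$ have the given marginals on $\mathcal L$, and by Lemma 4(c) they equal one table $F$. This table has the given marginal on every $U(p,H,A)$.

Finally, $F$ agrees with the given table on $V(p,H,B)$ on each subspace $H_{<p}\oplus[A,B]_p\subseteq U(p,H,A)$. Lemma 4(c), applied to the second summand, shows that they agree on $V(p,H,B)$. ∎

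**Theorem 10** *Let $m$ and $\kappa$ be as above. Given a nonempty list $\mathcal L$ of subspaces of $\mathbb F_2^m$ of dimension at most $6\kappa$, one can compute in polynomial time a $K$-rigid family containing $\mathcal L$. It has at most $m^{169}|\mathcal L|$ members, each of dimension at most $36\kappa$.*

The important point is that the exponent 169 does not depend on $C$. The sparsity $K$ can therefore be an arbitrarily high power of the number of tables.

**PROOF.** Define the nondecreasing function
$$S(d)=2\quad(d\le6b),\qquad S(d)=2R(d)^7S(d')\quad(d>6b).$$
We prove the statement for every space $W$ of dimension $d\le m$, with the size bound $S(d)|\mathcal L|$, by induction on $d$. If $d\le6b=36\kappa$, take $\mathcal L\cup\{W\}$.

Let $d>6b$, and first suppose that $\mathcal L=\{L\}$. Take $\mathcal V$ from Lemma 9. For $V\in\mathcal V$, let $\mathcal L_V$ be the union of the sketches $\mathcal H(V\cap V')$ over $V'\in\mathcal V$, together with $V$ itself if $\dim V\le b$. Then $|\mathcal L_V|\le2R(d)^4$. By induction there is a $K$-rigid family $\mathcal U_V\supseteq\mathcal L_V$ in $V$. The union $\mathcal U$ of these families has at most $S(d)$ members and contains $\mathcal H(W)\cup\{L\}$.

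Let consistent tables with at most $K$ nonzero entries be given on $\mathcal U$. On each $V$ they extend to a table $f_V$ with $\|f_V\|_0\le2K$. The tables $f_V$ and $f_{V'}$ agree on every member of $\mathcal H(V\cap V')$, hence on $V\cap V'$. Lemma 9 extends them to a table $f$ on $W$ with $\|f\|_0\le4K$. Its marginals on $\mathcal H(W)$ have at most $K$ nonzero entries, so Lemma 4(c) improves the bound to $2K$. Thus $\mathcal U$ is $K$-rigid.

For a longer list, take the union of the families built for its members. The resulting tables on $W$ agree on every member of $\mathcal H(W)$, so they coincide.

We finally bound $S(m)$. If $d>6b=18k$, then $2R(d)^7\le d^{42}$ and $d'\le3d/4$. If $d\ge(4b)^4$, then also $d'\le4b\sqrt d\le d^{3/4}$. The steps with $d\ge(4b)^4$ contribute a factor at most
$$m^{42(1+3/4+(3/4)^2+\cdots)}=m^{168}.$$
The remaining $O(\log b)$ steps contribute $2^{O(\log^2b)}=m^{o(1)}$. The same count bounds the number of recursive calls, and each call takes polynomial time. ∎

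### 3.3 Encoding a formula

Let $\Phi$ be a formula in $m$ variables whose clauses are distinct and have at most three literals. We may take $m$ as large as needed, by adding variables fixed by unit clauses. Let $W$ be the space of linear forms in the variables, so that $W^*$ is the set of assignments. For a clause $c$, let $Z_c$ be the span of its variables.

Apply Theorem 10 to the spaces $H+Z_c$, where $H\in\mathcal H(W)$ and $c$ is a clause. There are at most $m^8$ of them. We obtain a $K$-rigid family $\mathcal U$ with $|\mathcal U|\le m^{177}$.

Call $a\in U^*$ *forbidden* if $Z_c\subseteq U$ and $a$ falsifies $c$, for some clause $c$.

**Lemma 11** *Let $(f_U)_{U\in\mathcal U}$ be consistent and vanish at all forbidden points. If all $\|f_U\|_0\le K$, then the $f_U$ are the marginals of a table supported on the satisfying assignments of $\Phi$.*

**PROOF.** Let $f$ be the table provided by rigidity. For a clause $c$, let $f^c$ be $f$ times the indicator of the assignments that falsify $c$. The marginal of $f^c$ on $H+Z_c$ is zero, and hence so is its marginal on $H$. This holds for every $H\in\mathcal H(W)$, so $f^c=0$ by Lemma 4(c). ∎

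### 3.4 Improving the sparsity gap

Lemma 11 forces a spurious family to have more than $K$ nonzero entries, but in a table that may have $K^{36}$ entries. We now bring the two exponents together.

Fix an integer $r\ge4$. Put $\omega=\lceil180\log m\rceil$ and choose $\kappa=r\omega$.

Start from $\mathcal U$ and the zero space, and close this family under the following rule. For each member $T$ and each integer $j$ with $1\le j\le\dim T-2\omega$, add the members of a $j$-sketch of $T$, obtained from Lemma 5 with $\rho=72r$. Call the result $\mathcal T$.

Each of these sketches has $(\log m)^{O(r)}$ members. Since $j\le36\kappa$, their dimension is at most $j+\omega\le\dim T-\omega$ for large $m$. The process therefore stops after at most $36r$ generations, and
$$|\mathcal T|\le m^{177}(\log m)^{O(r^2)}\le2^\omega.$$
Every member of $\mathcal T$ lies in a member of $\mathcal U$.

**Lemma 12** *For every nonzero table $f$ on $T\in\mathcal T$, there is $T'\in\mathcal T$ with $T'\subseteq T$ and*
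$$\|f|_{T'}\|_0\ge\max\big\{\tfrac12\|f\|_0,\ 2^{\dim T'-2\omega}\big\}.$$

**PROOF.** Let $j=\max\{1,\lceil\log\|f\|_0\rceil\}$, so that $\|f\|_0\ge2^{j-1}$. If $j>\dim T-2\omega$, take $T'=T$. Otherwise Lemma 4(c) gives a member $T'$ of the $j$-sketch of $T$ with $\|f|_{T'}\|_0\ge\|f\|_0/2\ge2^{j-2}$. Since $\dim T'\le j+\omega$, the claim follows. ∎

Put $D=72r$ and $\Lambda=D\kappa$. A *cell* is a sequence
$$\big((T_1,a_1),\dots,(T_D,a_D)\big),\qquad T_i\in\mathcal T,\quad a_i\in T_i^*,\quad\sum_i\dim T_i\le\Lambda.$$
Let $z$ be a real vector with one entry per cell. If we fix all pairs except the $i$th, and also fix $T_i$, then $z$ becomes a table on $T_i$. We call this table a *fibre*. We impose the following homogeneous equations.

- **(E1)** Two fibres in the same position, with the same fixed pairs, agree on the intersection of their spaces.
- **(E2)** The entry of a cell is zero if some $a_i$ is forbidden, or if some $a_i$ and $a_j$ differ on $T_i\cap T_j$.

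Call a pair $(T,a)$ *wrong* if $a$ is not the restriction of a satisfying assignment.

**Lemma 13** *Suppose that $\Phi$ has at most one satisfying assignment and that $z$ solves (E1) and (E2). Let $\sigma$ be an initial segment of a cell, with a wrong first pair. Let $D'$ be the number of remaining positions, and let $\Lambda'$ be $\Lambda$ minus the sum of the dimensions in $\sigma$. Let $M(\sigma)$ count the cells that begin with $\sigma$ and have a nonzero entry. If $M(\sigma)>0$, then*
$$\log M(\sigma)\ge\min\{\Lambda'-36\kappa,\ D'\kappa\}-2\omega D'. \tag{6}$$

**PROOF.** We use induction on $D'$. The case $D'=0$ is immediate. Among the nonzero cells beginning with $\sigma$, choose one that minimizes the sum $v$ of the dimensions in the remaining positions.

*Case 1: $v\ge\Lambda'-36\kappa$.* Keep the spaces $T_l$ of this cell and let the remaining points vary. This gives a nonzero array with $D'$ indices.

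Apply Lemma 12 to any nonzero fibre of the array, in position $l$. By (E1), its marginal on $T'$ is again a fibre of $z$. This marginal is nonzero, so the minimality of $v$ forces $T'=T_l$. Thus every nonzero fibre in position $l$ has at least $2^{\dim T_l-2\omega}$ nonzero entries.

By induction on the number of indices, the support of the array is at least the product of these numbers. Hence $\log M(\sigma)\ge v-2\omega D'$, which implies (6).

*Case 2: $v<\Lambda'-36\kappa$.* Fix every pair of the chosen cell except the first one after $\sigma$. There is room to place any $U\in\mathcal U$ in that position. The resulting fibres $(f_U)_{U\in\mathcal U}$ are consistent and vanish at forbidden points. They are not all zero, because the original fibre is a marginal of one of them.

We claim that some $\|f_U\|_0>K$. Otherwise Lemma 11 shows that $\Phi$ has a satisfying assignment $a^*$, and that $f_U(a^*|_U)\ne0$ for every $U$. Take $U$ containing the space of the wrong first pair. Then (E2) gives $f_U(a^*|_U)=0$, a contradiction.

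Lemma 12 now gives a space $T'$ on which the fibre has at least $2^{\max\{\kappa,\dim T'\}-2\omega}$ nonzero entries. Each such entry extends $\sigma$ to a segment covered by the induction hypothesis. Different extensions count disjoint sets of cells. Therefore
$$\log M(\sigma)\ge\max\{\kappa,\dim T'\}+\min\{\Lambda'-\dim T'-36\kappa,\ (D'-1)\kappa\}-2\omega D',$$
which implies (6). ∎

**Theorem 14** *Fix $0<\delta<1/2$. A deterministic polynomial-time algorithm maps a 3-CNF formula $\Phi$ to a matrix $P$ with entries in $\{0,\pm1\}$, with $n$ columns and a distinguished coordinate $z_0$, such that the following hold.*

*(a) Each satisfying assignment gives a vector $z^*\in\ker P\cap\{0,1\}^n$ with $z^*_0=1$ and $\|z^*\|_0\le n^\delta$.*

*(b) If $\Phi$ is unsatisfiable, every nonzero real $z\in\ker P$ has $\|z\|_0\ge n^{1-\delta}$.*

*(c) If $\Phi$ has exactly one satisfying assignment, every real $z\in\ker P$ outside $\mathbb Rz^*$ has $\|z\|_0\ge n^{1-\delta}$.*

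**PROOF.** Take $r\ge4/\delta$ and $n=2^{\Lambda+D\omega}=2^{(1+1/r)\Lambda}$. Then $n=m^{O(r^2)}$. There are at most $|\mathcal T|^D2^\Lambda\le n$ cells. Add unknowns constrained to be zero until there are exactly $n$. Let $P$ express these constraints together with (E1) and (E2). Let $z_0$ be the entry of the cell whose spaces are all zero.

For a satisfying assignment $a^*$, let $z^*$ be the indicator of the cells with $a_i=a^*|_{T_i}$ for all $i$. It solves the equations and has at most $|\mathcal T|^D\le2^{\Lambda/r}\le n^\delta$ nonzero entries. This proves (a).

In case (b), every pair is wrong. In case (c), suppose that $z$ vanishes on all cells containing a wrong pair. Replace the spaces of any other cell by the zero space, one at a time. Equation (E1) shows that its entry equals $z_0$, so $z=z_0z^*$.

In both cases, then, the vector $z$ under consideration is nonzero on a cell with a wrong pair. The equations are symmetric in the positions, so we may assume that this pair comes first. Lemma 13, with $D'=D-1$ and $\Lambda'\ge\Lambda-36\kappa$, gives
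$$\log\|z\|_0\ge\Lambda-72\kappa-2\omega D=(1-3/r)\Lambda\ge(1-4/r)\log n.\qquad∎$$

### 3.5 Dealing with data in general position

Fix $0<\varepsilon<1$. Fix also a record length $N=N(n)$, computable in time polynomial in $n$, with $2n\le N\le n^{O(1)}$ for large $n$.

**Lemma 15** *A randomized polynomial-time algorithm, given $\Phi$, either correctly declares it unsatisfiable or outputs rational data $(X,\mathbf y)$ of dimension $n$ and length $N(n)$. In the latter case the following hold with probability at least $0.9$.*

*(a) If $\Phi$ has exactly one satisfying assignment, then $\nu_n(X)=n$ and some $\theta^*$ has $\|\phi(\theta^*)\|_0<n^{-1+\varepsilon}N$.*

*(b) If $\Phi$ is unsatisfiable, then $\nu_n(X)=n$ and any $n+1$ of the vectors $(y(t),x(t))$ are linearly independent. In particular, no $\theta$ fits more than $n$ samples.*

**PROOF.** Apply Theorem 14 with $\delta=\varepsilon/3$. If $z_0$ vanishes on $\ker P$, declare $\Phi$ unsatisfiable.

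Otherwise, let $\mathcal R\subseteq\mathbb R^{2n}$ consist of the values at $1,\dots,2n$ of the polynomials of degree at most $n-\dim\ker P$. Its nonzero vectors have at least $n$ nonzero entries. The space $\mathcal C=\ker P\oplus\mathcal R\subseteq\mathbb R^{3n}$ has dimension $n+1$ and inherits the bounds of Theorem 14.

Choose a rational basis $\zeta_0,\dots,\zeta_n$ of $\mathcal C$ such that the distinguished coordinate is $1$ in $\zeta_0$ and $0$ in the other vectors. Put
$$z(\theta)=\zeta_0+[\zeta_1\ \cdots\ \zeta_n]\,\theta.$$

Let $h=\lceil72n^\delta\ln N\rceil$. For each $t$, draw $h$ coordinates uniformly among the $3n$, and $h$ coefficients uniformly from $\{1,\dots,N^{n+3}\}$, all independently. Let $\ell_t$ be the corresponding linear combination of coordinate functionals. Define
$$y(t)=\ell_t(\zeta_0),\qquad x(t)=-[\ell_t(\zeta_1)\ \cdots\ \ell_t(\zeta_n)]^\top.$$
Then $\phi_t(\theta)=\ell_t(z(\theta))$.

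*General position.* Let $\mathcal D\subseteq\mathcal C$ be a subspace whose nonzero vectors all have at least $n^{1-\delta}$ nonzero entries. Suppose that the coordinates drawn so far do not span $\mathcal D^*$. They then vanish on a nonzero vector of $\mathcal D$. The next coordinate therefore increases their rank with probability at least $n^{-\delta}/3$.

Fix $j\le\dim\mathcal D$ time indices. By the Chernoff bound, their $jh$ coordinates have rank less than $j$ with probability at most
$$\Pr\big[\mathrm{Bin}(jh,n^{-\delta}/3)<j\big]\le e^{-jhn^{-\delta}/24}\le N^{-3j}.$$
A union bound shows that this happens for no such set of indices, except with probability at most $2/N^2$.

On this event, Rado's theorem shows that the determinant of any $\dim\mathcal D$ of the functionals $\ell_t|_{\mathcal D}$ is a nonzero polynomial in the coefficients. There are at most $N^{n+1}$ such determinants, each of degree at most $N$. By the Schwartz–Zippel lemma, none vanishes, except with probability at most $1/N$.

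In both (a) and (b) we may take $\mathcal D=\operatorname{span}(\zeta_1,\dots,\zeta_n)$, which gives $\nu_n(X)=n$. In (b) we may also take $\mathcal D=\mathcal C$, which gives the second assertion of (b).

*Sparsity.* In case (a), define $\theta^*$ by $z(\theta^*)=(z^*,0)$. The error $\phi_t(\theta^*)$ can be nonzero only if a coordinate drawn at time $t$ lies in the support of $z^*$. For large $n$, this has probability at most
$$hn^{\delta-1}/3\le n^{-1+\varepsilon}/100.$$
Markov's inequality gives the required bound with probability at least $0.99$. The total failure probability is below $0.1$ for large $n$. ∎

We can now state the main result.

**Theorem 16** *Let $\varepsilon$ and $N(n)$ be as above, and assume that $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time algorithm solves (2), with probability at least $2/3$, on all rational data sets of length $N=N(n)$ that satisfy*
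$$\nu_n(X)=n,\qquad\min_\theta\|\phi(\theta)\|_0<n^{-1+\varepsilon}N.$$
*If $N(n)\le n^{2-\varepsilon}$ for large $n$, this remains true for data generated by (1) with at most two submodels and with no sample fitting both.*

**PROOF.** Suppose that such an algorithm exists. Given $\Phi$, apply Lemma 15, and reject if it declares $\Phi$ unsatisfiable. Otherwise run the algorithm for its polynomial time bound. Accept if it returns $\hat\theta$ with $\|z(\hat\theta)\|_0\le\sqrt n$.

An unsatisfiable formula is never accepted, by Theorem 14(b) and because $z(\hat\theta)\ne0$. If $\Phi$ has exactly one satisfying assignment, the data satisfy the promise with probability at least $0.9$. For large $n$, the vector $\theta^*$ then satisfies (3), so it is the unique minimizer. We therefore accept with probability at least $0.6$. The Valiant–Vazirani theorem gives NP = RP.

For the last statement, let $J$ be the support of $\phi(\theta^*)$, so that $|J|<n$. By general position, the vectors fitting all samples in $J$ form an affine space of positive dimension. For $t\notin J$, the regressor $x(t)$ is independent of those in $J$, so $\phi_t$ is not constant on this space. Some rational point of it therefore fits exactly the samples in $J$. That point and $\theta^*$ generate the data. ∎

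**Remark 17 (Scope)** The theorem is asymptotic, and the degree of the reduction grows like $\varepsilon^{-2}$. It does not assert hardness for Gaussian inputs, for well-conditioned regressors, or for the shifted regressors of a single-input system.

## 4 Applications

### 4.1 The number of submodels and the genericity index

In [5], the model of interest is one that explains the data with the fewest submodels. Data in general position can always be interpolated by $\lceil N/n\rceil$ submodels. It is hard to tell this trivial value from two.

**Corollary 18** *Fix $0<\varepsilon<1$ and put $N=\lfloor n^{2-\varepsilon}\rfloor$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm distinguishes, with bounded error:*

*(a) among data with $\nu_n(X)=n$, those explained by at most two submodels from those requiring $\lceil N/n\rceil$ submodels;*

*(b) among matrices $\bar X\in\mathbb Q^{(n+1)\times N}$, those with $\nu_{n+1}(\bar X)=n+1$ from those with $\nu_{n+1}(\bar X)>(1-n^{-1+\varepsilon})N$.*

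**PROOF.** For (a), use the two cases of Lemma 15 and the last paragraph of the preceding proof. For (b), let $\bar X$ have columns $(y(t),x(t))$. In case (a) of Lemma 15, more than $(1-n^{-1+\varepsilon})N$ columns lie in a hyperplane. In case (b), the columns are in general position. Both claims now follow from the Valiant–Vazirani theorem. ∎

### 4.2 Sparse solutions of linear systems

If general position is not required, the reduction needs no randomness.

**Corollary 19** *Fix $0<\delta<1/2$. For each quantity below, it is NP-hard under deterministic reductions to distinguish a value at most $N^\delta$ from a value at least $N^{1-\delta}$:*

*(a) the spark of a rational matrix with $N$ columns;*

*(b) the least $\|z\|_0$ among the real solutions of a solvable rational linear system in $N$ unknowns;*

*(c) the optimal value of (2) for $N$ samples.*

**PROOF.** Take $P$ from Theorem 14 and let $N$ be its number of columns. This proves (a). For (b), use the system $Pz=0$, $z_0=1$. If it has no solution, Gaussian elimination detects this, and $\Phi$ is unsatisfiable. For (c), parametrize the solution set as $\{\mathbf y-X^\top\theta\}$. ∎

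**Remark 20 (Codes and lattices)** The proof of Theorem 14 uses only linear algebra and the counting of nonzero entries. It therefore holds for tables over any field. The theorem also shows that the lattice $\ker P\cap\mathbb Z^n$ either has a nonzero vector of Euclidean length at most $n^{\delta/2}$ or has none shorter than $n^{(1-\delta)/2}$. This gap, $n^{1/2-\delta}$, stays below the order $\sqrt n$ at which the problem falls into NP ∩ coNP [1].

## 5 Conclusion

For noise-free data in general position, a dominant submodel is determined uniquely when the other submodels produce almost half of a long record. Unless NP = RP, the share that can be tolerated in polynomial time on all such data is only $n^{-1+o(1)}$, and a weighted $\ell_1$ program attains this exponent. Guarantees with a better exponent must therefore use more than the genericity index, for example coherence bounds, random switching or designed inputs. Two questions remain open. One is whether the same threshold holds for single-input systems. The other is whether the reduction to data in general position can be made deterministic.

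## References

[1] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *Journal of the ACM*, 52, 2005.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

[3] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54, 1997.

[4] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45, 1998.

[5] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica*, 47:668–677, 2011.

[6] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton Conference*, 2008.

[7] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In *FOCS*, 2025.

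[8] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[9] I. Diakonikolas, J. Park, and C. Tzamos. ReLU regression with Massart noise. In *NeurIPS*, 2021.

[10] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023.

[11] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23, 2003.

[12] I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory*, 49, 2003.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[14] V. Guruswami and P. Raghavendra. Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. *ACM Transactions on Computation Theory*, 1, 2009.

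[15] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56, 2009.

[16] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[17] F. Lauer. On the complexity of switching linear regression. *Automatica*, 74, 2016.

[18] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24, 1995.

[19] OpenAI. Ten advances in mathematics and theoretical computer science. Manuscript, 2026.

[20] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.

[21] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[23] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *IEEE Conference on Decision and Control*, 2003.

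[24] D. Wan and J. Zhang. NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120, 2026.

[25] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
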